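# From Tied Shortest Paths to the Parisi Formula: Routing Near Linear Cost on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routes that minimize a traffic cost $\sum_i I_i^\gamma$ repel for $\gamma>1$ and attract for $\gamma<1$. Yeung, Saad and Wong found that the fraction of idle nodes changes abruptly at $\gamma=1$. We ask how large this jump is and what determines it. We consider random regular graphs of fixed degree $k\ge3$ on $N$ nodes, with order $N/\log N$ independent uniform source-destination pairs. Limits are taken along sequences on which the fractional part of $\log_{k-1}N$ converges. We prove that the saving from choosing optimally among tied shortest paths is the ground-state energy of an explicit mixed $p$-spin glass, given by a Parisi formula. This holds for every cost of polynomial growth. When $\gamma\to1$ is taken before $N\to\infty$, the jump is asymptotic to a positive constant times $(\log N)^{-1/2}$, and the constant is a derivative of the Parisi formula. For $\gamma-1$ positive and of order $(\log N)^{-1/2}$, we also determine the optimum over all routings and, outside a countable set of parameters, its mean detour.

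## Introduction

When many communications share a network, the best route for each depends on the routes of the others. Yeung, Saad and Wong [1] treated the routes as interacting polymers and analyzed them with the replica and cavity methods. They identified $N/\log N$ as the natural scale for the number of communications. They also reported a transition at linear cost, where a small change in the cost exponent switches off many nodes while hardly affecting path lengths. Related models have been studied by cavity methods [2, 3], and algorithms for the model of [1] have been compared numerically [4]. We know of no rigorous analysis of the transition.

On a given network, the origin of the jump is elementary. At $\gamma=1$ all shortest-path routings are optimal, and the two sides of the transition break the ties in opposite ways. The size of the jump is harder to find. A typical pair has only a bounded number of shortest paths [5], but each of them meets order $\log N$ other routes, so all ties must be resolved together.

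Here we solve this optimization asymptotically by reducing it to a Gaussian mean-field spin glass. Dembo, Montanari and Sen [6] made such a reduction for extremal cuts. Jones, Marwaha, Sandhu and Shi [7] made one for constraint satisfaction, where the Fourier weights of the constraint determine the spin glass. Those reductions require large degree. In our problem the degree is fixed, and the path length supplies the large parameter. The spins are paths, and their couplings are dependent because all paths lie in the same graph. The main step is therefore a Poisson-Gaussian limit theorem for the available paths and the traffic they encounter. Limit theorems of a similar form are known for independent edge weights [8], whereas our weights come from an optimized routing on the graph itself.

## Model

Let $G$ be a uniformly random simple $k$-regular graph on $N$ nodes, with $k\ge3$ fixed. Draw $M$ source-destination pairs, with all endpoints independent and uniform. A *routing* assigns a self-avoiding path $P_\nu$ to each pair $\nu$. If $I_i$ paths contain node $i$, the cost is
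$$\mathcal H=\sum_i\phi(I_i).$$
Lengths count nodes. The *detour* $d_\nu$ is the length of $P_\nu$ minus that of a shortest path for the same pair. We write $L$ for the mean length of the routes, $L_1$ for its value under shortest-path routing, and $f_{\rm idle}$ for the fraction of nodes with $I_i=0$. The cost when each pair independently takes a uniformly random shortest path is $E_{\rm D}$.

Put $b=k-1$ and $\ell=\lfloor\log_bN\rfloor$. Throughout, $N\to\infty$ with
$$a_N:=\frac{M\ell}{N}\to a\in(0,\infty),\qquad \lambda_N:=\frac{kb^{\ell-2}}{N}\to\lambda. \tag{1}$$
Thus $a$ is the mean traffic per node. The second condition only fixes the fractional part of $\log_bN$. Limits of random quantities are in probability. We write $\Pi$ and $\Pi_N$ for Poisson variables with means $a$ and $a_N$, and set $\Delta\phi(n)=\phi(n+1)-\phi(n)$.

## Methods

### Theoretical Approach

We regard each pair as a spin whose states are its shortest or nearly shortest paths. Edge switchings that preserve the options of all other pairs show that a new spin feels Gaussian fields (*SI Appendix*, Sec. S2). The covariance of these fields in two routings depends only on the fraction of routes they share (Sec. S3). An interpolation in the style of Guerra and Toninelli [9] then connects the routing problem to a Gaussian model. In this interpolation, the Stein–Chen equation [10] supplies the integration by parts for the routing cost (Sec. S4).

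### The Limiting Spin Glass

At each $j\in\mathbb Z$ place an independent Poisson number of points with mean $\lambda b^j$. Their distances from the lowest point, $0=d_1\le d_2\le\cdots$, form the *full menu*. The *tied menu* retains only the entries with $d_x=0$. The *$K$-truncation* of either menu retains the first $K$ entries among those with $d_x\le K$.

To a cost $\phi$ of polynomial growth associate the entire function
$$\xi_\phi(q)=\sum_{p\ge2}\kappa_p\,\frac{a^{p-1}}{p!}\big(\mathbb E\,\Delta^p\phi(\Pi)\big)^2q^p,\qquad \kappa_p=1+\frac{2(2/k)^{p-1}}{1-b^{1-p}}. \tag{2}$$
The factor $\kappa_p$ accounts for routes that stay together for several steps after meeting.

Take $0=q_0\le\dots\le q_n=1$ and $0<m_1\le\dots\le m_n$. Let $z_{r,x}$ be independent centered Gaussians of variance $\xi'(q_r)-\xi'(q_{r-1})$, and let $\mathbb E_r$ average over level $r$. Define
$$U_n=\max_x\Big(\sum_{r=1}^nz_{r,x}-d_x\Big),\qquad U_{r-1}=\frac1{m_r}\ln\mathbb E_r\,e^{m_rU_r},$$
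$$\mathcal P=\mathbb E_{\rm menu}U_0-\frac12\sum_{r=1}^nm_r\int_{q_{r-1}}^{q_r}q\,\xi''(q)\,dq. \tag{3}$$
This is a zero-temperature Parisi functional (compare [11]). Let $\mathcal G^K(\xi)$ be its infimum over $n$, $(q_r)$ and $(m_r)$ for the $K$-truncated menu. It increases with $K$. We call the limit $\mathcal G(\xi)$ for the full menu and $\mathcal G_0(\xi)$ for the tied menu.

## Results

### Choosing Among Shortest Paths

**Theorem 1.** *Assume (1), and let $\phi$ have polynomial growth. Over routings that use only shortest paths, the minimum and maximum of $\mathcal H$ are*
$$N\,\mathbb E\phi(\Pi_N)\ \mp\ M\sqrt\ell\,\big(\mathcal G_0(\xi_\phi)+o(1)\big),$$
*while $E_{\rm D}=N\,\mathbb E\phi(\Pi_N)+o(M\sqrt\ell)$.*

For $\phi(I)=I^2$ we get the pure two-spin model $\xi_\phi=2a\kappa_2q^2$. The relative saving available without lengthening any route is then asymptotic to
$$\sqrt{2\kappa_2}\;\mathcal G_0(q^2)\;\frac{\sqrt a}{1+a}\;\frac1{\sqrt\ell}.$$
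It is largest at a mean traffic of exactly one route per node.

### The Jump in Idle Nodes

Now let $\phi(I)=I^\gamma$. Write $\psi_*(n)=n\ln n$ and $\xi_*=\xi_{\psi_*}$, and let $\mathbf 1_0$ be the indicator of $n=0$. An instance has finitely many routings. For $\gamma\ne1$ close enough to $1$, depending on the instance, every ground state is therefore a shortest-path routing that maximizes ($\gamma<1$) or minimizes ($\gamma>1$) the sum $\sum_i\psi_*(I_i)$. Let $f_{\rm idle}(1^-)$ and $f_{\rm idle}(1^+)$ refer to any such maximizer and minimizer.

**Theorem 2.** *Assume (1). The function $g_0(\eta)=\mathcal G_0(\xi_{\psi_*+\eta\mathbf 1_0})$ is differentiable at $0$, with $g_0'(0)>0$, and*
$$f_{\rm idle}(1^\mp)=e^{-a_N}\pm\frac{a\,g_0'(0)+o(1)}{\sqrt\ell}.$$

### Macroscopic Behavior in the Critical Window

On the convex side, detours compete with congestion when $\gamma-1$ is of order $\ell^{-1/2}$. In the next theorem the routes are unrestricted.

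**Theorem 3.** *Assume (1), let $\gamma=1+\tau/\sqrt\ell$ with $\tau>0$ fixed, and put $g(\tau)=\mathcal G(\tau^2\xi_*)$. Then*
$$\frac{E_{\rm D}-\min\mathcal H}{M}\to g(\tau).$$
*Ground states satisfy $f_{\rm idle}=e^{-a_N}+O(\ell^{-1/2})$ in probability. The function $g$ is convex, and wherever it is differentiable they satisfy*
$$L-L_1\to\tau g'(\tau)-g(\tau).$$
*As $\tau\to\infty$, both $g(\tau)$ and $\tau g'(\tau)-g(\tau)$ are asymptotic to $\frac12\xi_*(1)\,\tau^2\ln b$.*

### Replica Symmetry Breaking

For independent standard Gaussians $z_x$, put $R(v)=\mathbb E\max_x(\sqrt v\,z_x-d_x)$. The replica-symmetric value of (3), obtained with $n=1$ and $m_1\to0$, is $R(\xi'(1))$. It strictly overestimates the saving at every traffic density.

**Theorem 4.** *For every nonzero $\xi$ of the form (2),*
$$0<R(\xi(1))\le\mathcal G(\xi)<R(\xi'(1))<\infty.$$
*The same holds for $\mathcal G_0$, with $R$ computed from the tied menu.*

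## Discussion

The jump at $\gamma=1$ is governed by a glassy optimization over ties. It vanishes only as $(\log N)^{-1/2}$, so it is hard to distinguish from a constant in simulations. The order of limits matters here. Theorem 2 takes $\gamma\to1$ first, and does not exclude a macroscopic change when $N\to\infty$ at fixed $\gamma<1$. For fixed $\gamma\neq1$, our results concern only routing along shortest paths. We have not determined the number of levels of symmetry breaking, or whether an efficient algorithm attains the optimum.

## SI Appendix

Constants $c,C>0$ do not depend on $N$, and "w.h.p." means with probability tending to one. For a function $\psi$ and a routing, put
$$X_\psi=\ell^{-1/2}\sum_i\big(\psi(I_i)-\mathbb E\psi(\Pi_N)\big).$$
For a path put $j(P)=|P|-\ell$, and let $j_0$ be the least value of $j$ for a given pair. For a routing put $D=\sum_\nu(1+|j(P_\nu)|)$.

Give each pair an independent uniformly random order on all sequences of distinct nodes. List its paths of detour at most $K$ by length, breaking ties by this order. The first $K$ of them form its *$K$-menu*. In the tied version only shortest paths are listed. Sections S1–S4 apply to both versions.

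### S1. Graphs and Walks

A *walk* is a uniformly random non-backtracking walk with a specified number of nodes. Its directed edges form a stationary Markov chain with transition operator $T$. Let $T_\infty$ be the projection on constants. Means and norms refer to uniform probability measures.

There are $N^2\lambda_Nb^j$ non-backtracking walks with $\ell+j\ge2$ nodes. If $W$ is a walk of this length and $(s,t)$ is a uniform pair, then
$$\mathbb E_{s,t}\sum_{P:s\to t,\ j(P)=j}F(P)=\lambda_Nb^j\,\mathbb E[F(W);\,W\text{ is a path}]. \tag{4}$$
For single-node paths and $F\ge0$, this holds with $\le$. In particular, $\mathbb P_{s,t}(j_0\le-r)\le Cb^{-r}$.

Call $G$ *good* if:

- **(G1)** $\|T^r-T_\infty\|_{2\to2}\le Ce^{-cr}$ for all $r$;
- **(G2)** $b^{j_0}\le C\ell$ for all pairs;
- **(G3)** $\mathbb E_{s,t}\,b^{mj_0}\le C_m$ for every positive integer $m$;
- **(G4)** for every $r$, at most $C_r$ cycles have length at most $r$.

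The constants can be chosen so that $G$ is good with probability arbitrarily close to one. Property (G1) holds w.h.p. by Friedman's bound $2\sqrt b+o(1)$ on the nontrivial adjacency eigenvalues [12] and the unitary reduction of $T$ to blocks of size at most two [13, Prop. 3.1]. Property (G2) is the diameter bound $\log_b(N\ln N)+O(1)$ of [14]. Property (G4) follows from a first moment bound in the pairing model, which is simple with probability bounded below [15].

For (G3), take $0\le r\le\ell/10$ and explore the balls of radius $n=\lfloor(\ell+r)/2\rfloor-1$ around $s$ and $t$ in the pairing model. Each exposure collides with probability $O(b^n/N)$. Unless the balls meet, a collision at depth $h$ removes $O(b^{n-h})$ boundary half-edges. The expected fraction removed is thus $O(nb^n/N)$. If both boundaries retain half their half-edges, they fail to be joined with probability at most $e^{-cb^r}$. Hence
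$$\mathbb P(j_0>r)\le C\big(e^{-cb^r}+N^{-1/3}\big).$$
Summing over the range allowed by (G2) and applying Markov's inequality gives (G3).

It suffices to prove our limits on good graphs. There, paths of bounded detour have at most $2\ell$ nodes, and $\sum_\nu|j_0(\nu)|\le CM$ w.h.p. by Chebyshev's inequality.

For a function $w$ on nodes with mean $\bar w$, define
$$Y_w(W)=\ell^{-1/2}\sum_{i\in W}(w(i)-\bar w),$$
counting multiplicities. Let $\mathcal C(w,w')$ be the covariance of $Y_w$ and $Y_{w'}$ along a walk with $\ell$ nodes. For bounded functions, (G1) gives
$$\mathcal C(w,w')=\sum_{r\in\mathbb Z}\operatorname{Cov}\big(w(v_0),w'(v_r)\big)+O(1/\ell), \tag{5}$$
where $(v_r)$ is a two-sided walk and the terms decay exponentially. Likewise, the sum along an $n$-node walk of a bounded function of boundedly many consecutive edges has variance $O(n)$.

**Lemma 1.** *Assume (G1), and let $W$ be a walk with $n$ nodes.*

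*(a) If $\|w\|_\infty\le c\sqrt\ell$, then $\mathbb Ee^{Y_w(W)}\le C\exp(Cn\|w\|_2^2/\ell)$.*

*(b) If $\|w\|_\infty=O(1)$ and $\ell/4\le n\le\ell$, the operator*
$$F\mapsto\mathbb E\big[e^{\mathrm iY_w(W)}F(\text{last edge})\mid\text{first edge}\big]$$
*is within $o(1)$ of $e^{-n\mathcal C(w,w)/2\ell}\,T_\infty$ in operator norm, uniformly in $w$ and $n$.*

*Proof.* We use Nagaev's perturbation method [16]. Let $u=(w-\bar w)/\sqrt\ell$, multiplied by $\mathrm i$ in case (b), and evaluate it at the head of each edge. By (G1),
$$(Te^u)^n=\mu^nT_u+O(e^{-cn}),$$
where $T_u$ is a rank-one projection with $\|T_u-T_\infty\|=O(\|u\|_\infty)$. Write the eigenvector as $1+h$ with $\bar h=0$. Then
$$\mu-1=\overline{(e^u-1)(1+h)},\qquad(\mu-T)h=(T-T_\infty)\big[(e^u-1)(1+h)\big].$$
The operator $\mu-T$ has a bounded inverse on functions of mean zero. Thus $\|h\|_2\le C\|u\|_2$ and $|\mu-1|\le C\|u\|_2^2$, which proves (a). Substituting once more gives
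$$\mu=1+\tfrac12\overline{u^2}+\sum_{r\ge1}\overline{u\,T^ru}+O(\|u\|_\infty^3).$$
Together with (5), this proves (b). ∎

**Lemma 2.** *Fix $j,J,r$, and call a path short if it has at most $\ell+J$ nodes. The following hold w.h.p. over the graph and the walks.*

*(a) A walk $W$ with $\ell+j$ nodes is a path, and at most $\ell^4$ other short paths $P'$ join its ends. Each $P'$ meets $W$ only in an initial and a final segment of at most $\sqrt\ell$ nodes. Every path of at most $r$ edges between nodes of $W$ lies in $W$, and the same holds for each $W\cup P'$.*

*(b) Two independent walks, each with between $\ell/4$ and $\ell$ nodes, are disjoint paths with no edge between them. No short path between their starting nodes uses the last edge of either.*

*Proof.* Expose the walks in the pairing model. A node repeats with probability $O(\ell^2/N)$. An *ear* is a new path whose ends, and no other nodes, lie in the structure already present. The expected number of ways to attach $h$ successive ears with at most $m=O(\ell)$ edges in total is at most $(C\ell^3/N)^hb^m$. Here $\ell^3$ accounts for the ends and length of each ear.

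Short paths with two or more ears therefore have expected number $O(\ell^6/N)$. A short path with one ear follows the exposed walks from each of its endpoints as far as the ear. Those sharing at least $n$ edges with the walks have expected number $O(\ell^3b^{-n})$. An additional ear of bounded length multiplies any count by $O(\ell^3/N)$. Markov's inequality gives all the claims. ∎

### S2. The Fields Felt by a New Pair

Let $\mathcal D$ consist of $M-1$ pairs, their tie-breaking orders, and any auxiliary randomness, all independent of $G$. Let $w=(w^1,\dots,w^n)$ be a fixed number of uniformly bounded functions on nodes. Assume that $w$ is determined by the auxiliary randomness and the $K$-menus of these pairs, viewed as lists of node sequences. Write $Y=(Y_{w^1},\dots,Y_{w^n})$ and $\mathcal C=(\mathcal C(w^r,w^{r'}))_{r,r'}$.

**Lemma 3.** *Take a new uniform pair. Conditionally on $(G,\mathcal D)$, the joint law of the detours and vectors $Y(P)$ in its $K$-menu approaches, weakly in probability, the following law. The detours form the $K$-truncated limiting menu, and the vectors are independent $\mathcal N(0,\mathcal C)$ variables, independent of the detours.*

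*Proof.* Fix $J$, and let $\Xi$ be the point process of the values $(j(P),Y(P))$ over short paths from $s$ to $t$. Fix $j\le J$ and $\theta\in\mathbb R^n$. Let $F$ be a bounded continuous function of point configurations that vanishes when there are more than a fixed number of points. Define the bounded random variable
$$\mathcal E=\mathbb E_{s,t}\sum_{j(P)=j}e^{\mathrm i\theta\cdot Y(P)}F(\Xi-\delta_P)-\lambda_Nb^je^{-\theta\cdot\mathcal C\theta/2}\,\mathbb E_{s,t}F(\Xi),$$
where $\delta_P$ is the point contributed by $P$. We show that $\mathcal E\to0$.

*Neutral switchings.* Switching the directed edges $e=(u,v)$ and $e'=(u',v')$ replaces them by $(u,u')$ and $(v,v')$. This operation is an involution. Call it *valid* if the four nodes are distinct and the new graph is simple. Call it *neutral* if, in addition, none of the $M-1$ menus changes. Let $h(e,e')$ indicate neutrality, and let $\bar h$ be its mean.

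A neutral switching leaves $w$ unchanged. It changes $\Xi$ for a fraction $O(\ell/N)$ of the pairs $(s,t)$, and changes $\mathcal C$ by $O(\ell^2/N)$. It therefore changes $\mathcal E$ by $o(1)$, uniformly.

*A positive fraction of switchings are neutral.* Let $G$ be good. Consider valid switchings in which neither edge lies on a cycle of length at most $K$. By (G4), these are a fraction $1-o(1)$ of all switchings. Such a switching can change the menu of a pair $(s,t)$ only by destroying a menu path or by creating a path with at most $\operatorname{dist}(s,t)+K$ edges. The first happens for a fraction $O(\ell/N)$ of switchings.

For the second, let $y$ be the node where the new path first enters a new edge, and $y'$ the node where it last leaves one. Suppose $y$ and $y'$ were the ends of the same old edge. Comparison with the route through that edge would put the other old edge on a cycle of length at most $K$. So they belong to different old edges, and
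$$\operatorname{dist}(s,y)+\operatorname{dist}(y',t)\le\operatorname{dist}(s,t)+K.$$
This allows a fraction $O(\ell b^{j_0}/N)$ of switchings.

Each pair thus rules out a fraction at most $C(1+b^{j_0})\ell/N$ of the switchings considered. By (G3), independence and Jensen's inequality, the surviving fraction has mean at least $(1-o(1))(1-C\ell/N)^M\ge c$. By the Efron–Stein inequality, its variance is $O(M\ell^2/N^2)$. Hence $\bar h\ge c/2$ w.h.p. on good graphs.

*Cutting a path.* Return to the unconditioned random graph. Choose a walk $W$ with $\ell+j$ nodes, running from $s$ to $t$. Independently choose a uniform index $r\in[\ell/3,2\ell/3]$ and a uniform directed edge $e'$. Switch $e'$ with the $r$th edge $e$ of $W$. This cuts $W$ into a walk $W_1$ from $s$ and a walk $W_2$ from $t$, whose last edges $e_1,e_2$ are the two new edges.

For each $r$, every graph has exactly $(Nk)^2b^{\ell+j-2}$ choices of $(W,e')$, and equally many choices of $(W_1,W_2)$. The operation is therefore a measure-preserving bijection between the nondegenerate configurations on the two sides. By Lemma 2, outside an event of probability $o(1)$ it is valid, destroys no short $s$–$t$ path other than $W$, and creates none. Writing $\mathcal E^*$ for the complex conjugate, we obtain
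$$\mathbb E\big[\mathcal E^*h(e,e')\,e^{\mathrm i\theta\cdot Y(W)}F(\Xi-\delta_W)\big]=\mathbb E\big[\mathcal E^*h(e_1,e_2)\,e^{\mathrm i\theta\cdot(Y(W_1)+Y(W_2))}F(\Xi)\big]+o(1).$$
The left integrand is taken to be zero unless $W$ is a path. On the right, $W_1$ and $W_2$ are independent walks.

On the left, only $h$ depends on $r$ and $e'$. Its average over them is $\bar h+o(1)$ in $L^2$, by the variance bound following (5). We may therefore replace $h$ by $\bar h$ and apply (4).

On the right, $F(\Xi)$ is a function of the two first edges, and $h$ is a function of the two last edges. Apply Lemma 1(b) to both walks, taking the tensor product of the operators. The right side becomes
$$\mathbb E\big[\mathcal E^*\,\bar h\,e^{-\theta\cdot\mathcal C\theta/2}\,\mathbb E_{s,t}F(\Xi)\big]+o(1).$$
Subtracting gives $\mathbb E[\bar h|\mathcal E|^2]\to0$, so $\mathcal E\to0$.

*Identifying the limit.* The conditional laws of $\Xi$ are tight by (4) and Lemma 1(a), and $\mathcal C$ is bounded. Pass to a subsequence along which $\mathcal E\to0$ almost surely for a countable determining family of tests. Every limit law then satisfies Mecke's equation, which characterizes the Poisson process [17, Thm. 4.1]. The intensity is $\lambda b^j\otimes\mathcal N(0,\mathcal C)$. Finally, the short paths determine the $K$-menu with probability tending to one as $J\to\infty$, and ties are broken independently of the marks. ∎

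Taking $w=0$ shows that the empirical distribution of the $M$ lists of detours converges to the law of the truncated limiting menu.

### S3. The Covariance of Two Routings

The *overlap* $q$ of two routings is the fraction of pairs that use the same path in both.

**Lemma 4.** *Let $f,f'$ be bounded. Uniformly over all pairs of $K$-menu routings, with traffic $I,I'$ and overlap $q$,*
$$\mathcal C\big(f(I),f'(I')\big)=\sum_{n\ge1}\kappa_{n+1}\frac{(aq)^n}{n!}\,\mathbb E\Delta^nf(\Pi)\;\mathbb E\Delta^nf'(\Pi)+o(1).$$

*Proof.* Put $\rho_0=1$ and $\rho_r=2/(kb^{r-1})$ for $r\ge1$. Fix $r\ge0$ and $y,z\in(0,1)$. Fix also two label vectors in $\{1,\dots,K\}^M$, where a label exceeding the menu size selects the first path. Reveal and insert the pairs one at a time, and follow the walk average
$$\Phi=\mathbb E_W\Big[y^{I_{v_0}}z^{I'_{v_r}}\Big].$$
Inserting paths $P$ and $P'$ multiplies the integrand by
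$$\big(1+(y-1)\mathbf 1_{v_0\in P}\big)\big(1+(z-1)\mathbf 1_{v_r\in P'}\big).$$

Each linear term is $N^{-1}$ times a sum, along the inserted path, of a bounded function with mean $\Phi$. For the cross term, Lemma 2(a), (4), (G3) and (G4) show that w.h.p. all but $o(M)$ pairs have the following three properties:

- Their menu paths have length $(1+o(1))\ell$.
- Only $o(\ell)$ walks of $r$ edges join two distinct menu paths.
- All but $O(1)$ walks of $r$ edges with both ends on one menu path are segments of it.

A directed segment with $r\ge1$ edges has probability $1/(Nkb^{r-1})$. For these pairs, provided the averages along the inserted paths are within $\varepsilon$ of their means, $\Phi$ changes by
$$\frac\ell N\Big(\Phi\big[(y-1)+(z-1)+\mathbf 1_{P=P'}\,\rho_r(y-1)(z-1)\big]+O(\varepsilon)\Big).$$
Every insertion, exceptional or not, changes $\Phi$ by $O(\ell/N)$.

Given a good graph and the earlier pairs, the proviso fails with probability $o(1)$, uniformly. To see this, restrict to bounded $|j|$ using (4) and (G3), and then apply (4) and Chebyshev's inequality. More than $\varepsilon M$ failures therefore have probability at most $2^M(o(1))^{\varepsilon M}$. This permits a union bound over all $K^{2M}$ choices of labels. Solving the recursion gives, uniformly,
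$$\Phi=\exp\big[a(y-1)+a(z-1)+aq\rho_r(y-1)(z-1)\big]+o(1).$$

This is the generating function of two Poisson variables of mean $a$ with a common Poisson part of mean $aq\rho_r$. By compactness, the law of $(I_{v_0},I'_{v_r})$ approaches that law in total variation, uniformly in the routings. Its covariance has the Poisson–Charlier expansion
$$\sum_{n\ge1}\frac{(aq\rho_r)^n}{n!}\,\mathbb E\Delta^nf(\Pi)\,\mathbb E\Delta^nf'(\Pi).$$
Sum over $r$ in (5), using $\sum_{r\in\mathbb Z}\rho_{|r|}^n=\kappa_{n+1}$. ∎

### S4. Interpolation

We use the Parisi formula for vector spins, due to Panchenko [18], in the generality proved by Chen and Mourrat [19, Thm. 1.1] and, for several species, by Chen [20, Prop. 6.1]. The case we need is the following.

*Let $\xi(q)=\sum_{p\ge2}\xi_pq^p$ be entire, with $\xi_p\ge0$. Give $M$ sites menus whose empirical distribution converges to the law of the $K$-truncated menu. Let $\Gamma(\sigma)$ be a centered Gaussian field on the choices $\sigma$, with covariance $M\xi(q)$. Then*
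$$\frac1{\beta M}\,\mathbb E\ln\sum_\sigma e^{\beta(\Gamma(\sigma)-\sum_\nu d_\nu)}$$
*converges to the infimum of (3) over $m_n\le\beta$, with $\max_x(\cdot)$ replaced by $\beta^{-1}\ln\sum_xe^{\beta(\cdot)}$.*

To match the cited setting, encode entries as orthonormal vectors, with one species for each of the finitely many menus. The covariance is $\xi$ applied to the total trace of the overlap matrices. This function is convex on positive semidefinite matrices. Its gradient is a multiple of the identity, so only the scalar overlap enters, and the self-overlap is $1$.

Replacing either logarithmic sum by a maximum costs at most $\beta^{-1}\ln K$. Hence
$$M^{-1}\,\mathbb E\max_\sigma\Big(\Gamma(\sigma)-\sum_\nu d_\nu\Big)\to\mathcal G^K(\xi). \tag{6}$$

**Proposition 5.** *For bounded $\psi$, the maximum of $M^{-1}(X_\psi-\sum_\nu d_\nu)$ over $K$-menu routings converges to $\mathcal G^K(\xi_\psi)$.*

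*Proof.* Expectations are conditional on a good $G$, and errors tend to zero in probability over $G$. Take $\xi=\xi_\psi$ and an independent field $\Gamma$ on $\{1,\dots,K\}^M$. For $\alpha\in(0,1)$, let $\langle\cdot\rangle$ be the Gibbs average with weights
$$\exp\beta\Big(\sqrt\alpha\,X_\psi+\sqrt{1-\alpha}\,\Gamma-\sum_\nu d_\nu\Big).$$
The derivative in $\alpha$ of the expected log partition function is
$$\frac\beta2\,\mathbb E\Big\langle \frac{X_\psi}{\sqrt\alpha}-\frac{\Gamma}{\sqrt{1-\alpha}}\Big\rangle.$$
Gaussian integration by parts gives $\mathbb E\langle\Gamma\rangle=M\beta\sqrt{1-\alpha}\,\mathbb E\langle\xi(1)-\xi(q)\rangle$, where $q$ is the overlap of two replicas. We claim that
$$M^{-1}\mathbb E\langle X_\psi\rangle=\beta\sqrt\alpha\;\mathbb E\langle\xi(1)-\xi(q)\rangle+o(1), \tag{7}$$
with the left side bounded uniformly in $\alpha$.

*Splitting the cost among the paths.* The Stein–Chen equation
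$$\psi(n)-\mathbb E\psi(\Pi_N)=nf(n-1)-a_Nf(n)$$
has a solution $f$ bounded uniformly in $N$ [10, Ch. 1], and this solution converges pointwise as $a_N\to a$. Applying $\Delta^p$ and averaging gives $\mathbb E\Delta^p\psi(\Pi_N)=p\,\mathbb E\Delta^{p-1}f(\Pi_N)$. By Lemma 4 and (2), uniformly,
$$\mathcal C\big(f(I),\Delta\psi(I')\big)=\xi(q)/q+o(1), \tag{8}$$
where $\xi(q)/q$ is read as $0$ at $q=0$. Let $I^{-\nu}$ be the traffic without path $\nu$. Summing the Stein–Chen equation over nodes gives
$$X_\psi=\sum_\nu Y_{f(I^{-\nu})}(P_\nu)+O(D/\sqrt\ell).$$
The error has expectation $o(M)$. By symmetry, it suffices to evaluate the term $\nu=M$.

*Separating the last pair.* Write a configuration as $(\sigma,x)$, where $x$ labels the last path $P_x$, and put $I^-=I^{-M}$. Then
$$X_\psi=X'(\sigma)+Y_{\Delta\psi(I^-)}(P_x)+O(|j(P_x)|/\sqrt\ell),$$
where $X'$ depends only on the first $M-1$ paths. We can also write $\Gamma(\sigma,x)=\Gamma_0(\sigma)+\Gamma_x(\sigma)$ with independent fields. If $q^-$ is the number of agreements among the first $M-1$ pairs divided by $M$, their covariances are $M\xi(q^-)$ and $M[\xi(q^-+1/M)-\xi(q^-)]$. The latter is at most $\xi'(1)$.

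Let $\mu$ be the probability measure on $\sigma$ with weights
$$\exp\beta\Big(\sqrt\alpha X'+\sqrt{1-\alpha}\,\Gamma_0-\sum_{\nu<M}d_\nu\Big).$$
It depends on $G$ only through the first $M-1$ menus. The full Gibbs measure is proportional to $\mu(\sigma)e^{V_x(\sigma)}$, where
$$V_x=\beta\Big(\sqrt\alpha\,Y_{\Delta\psi(I^-)}(P_x)+\sqrt{1-\alpha}\,\Gamma_x-d_x\Big)+O(|j(P_x)|/\sqrt\ell).$$

For fixed $u$ and bounded $w$ independent of the last pair, Cauchy–Schwarz, (4), Lemma 1(a) and (G3) give
$$\mathbb E\sum_xe^{u|Y_w(P_x)|+u|j(P_x)|/\sqrt\ell}\le C\sum_j\mathbb P(j_0\ge j-K)^{1/2}\,b^{j/2}e^{u|j|/\sqrt\ell}\le C.$$
The normalization $Z=\sum_x\mu(e^{V_x})$ is at least $e^{\mu(V_1)}$. Thus $Z$ and $1/Z$ have bounded moments of every order, and the left side of (7) is bounded.

These bounds let us clip the fields and the observable at a large constant, with arbitrarily small error. We can then approximate $1/Z$ uniformly by a polynomial in $Z$. The resulting expression involves finitely many independent samples from $\mu$, and Lemma 3 applies to their functions $f(I^-)$ and $\Delta\psi(I^-)$. We may therefore replace the last menu by the limiting menu, and the $Y$ variables by Gaussian fields with covariance $\mathcal C$, independent for different $x$.

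Integrate by parts in these Gaussian fields, use (8), and undo the replacement by the same approximation. This gives
$$\mathbb E\langle Y_{f(I^-)}(P_x)\rangle=\beta\sqrt\alpha\;\mathbb E\big\langle\xi(1)-\mathbf 1_{x=x'}\,\xi(q)/q\big\rangle+o(1).$$
Symmetry among the pairs replaces $\mathbf 1_{x=x'}$ by $q$, which proves (7).

By dominated convergence, the expected log partition functions at $\alpha=0$ and $\alpha=1$ differ by $o(M)$. Letting $\beta\to\infty$ and using (6) identifies the expected maximum. Changing one pair changes the maximum by $O(\sqrt\ell)$, so its conditional variance is $O(M\ell)=o(M^2)$. ∎

### S5. Removing the Truncations

Throughout this section, $G$ is a fixed good graph.

**Lemma 6.** *For fixed $K$ and $m\ge1$, we have $\mathbb E\sup N^{-1}\sum_iI_i^m\le C$, where the supremum is over routings with all detours at most $K$.*

*Proof.* Split $I=\sum_{j\ge0}I^{(j)}$ according to the value $j$ of $j_0^+=\max(j_0,0)$ for each pair. The mean of $I^{(j)}$ over nodes is at most $2\ell/N$ times the number of such pairs. Also, $I_i^{(j)}$ is at most the number of pairs having some path of at most $\ell+j+K$ nodes through $i$. That number is binomial with mean at most $Cb^j$. Apply Cauchy–Schwarz to $(I^{(j)})^{1/2}(I^{(j)})^{m-1/2}$ to get
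$$\mathbb E\sup\|I^{(j)}\|_m^m\le C\,\mathbb P(j_0^+=j)^{1/2}\,b^{jm}.$$
By (G3), this decays exponentially in $j$. Minkowski's inequality finishes the proof. ∎

For a set $B$ of pairs, define $X_\psi^B$ by deleting their paths, adding Poisson traffic of mean $|B|\ell/N$ at each node, and averaging over this added traffic. It depends only on the paths outside $B$, and it vanishes when $B$ contains all pairs.

**Lemma 7.** *Fix $m\ge1$ and $A,\delta,u>0$. Suppose that $\psi$, which may depend on $N$, satisfies $|\Delta\psi(n)|\le\delta(1+n)^{m/2}$ and $\|\Delta\psi\|_\infty=o(\sqrt\ell)$. Then w.h.p., for all $B$ and all routings with $N^{-1}\sum_iI_i^m\le A$,*
$$|X_\psi-X_\psi^B|\le C\big(u\delta^2|B|+D/u\big),$$
*where $C$ does not depend on $u$ or $\delta$.*

*Proof.* First insert the paths outside $B$. Then insert those in $B$ one at a time, each replacing Poisson traffic of mean $\ell/N$. Let $w(i)$ be the expected value of $\Delta\psi$ at node $i$ under the paths already inserted and the Poisson traffic that remains. Inserting $P$ changes the functional by
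$$Y_w(P)+j(P)\,\bar w/\sqrt\ell+o(1).$$
Partial routings inherit the moment constraint, so $\|w\|_2\le C\delta$. Moreover, $w$ does not depend on the pair being inserted.

By (4) and Lemma 1(a), for large $N$ the expected sum of $e^{\pm u\cdot\text{change}}$ over paths with $j(P)=j$ is at most $C(eb)^{|j|}e^{Cu^2\delta^2}$. For a pair outside $B$, the expected number of such paths is at most $Cb^j$. Iterating gives
$$\mathbb E\sum_{\text{routings},\,B}e^{u|X_\psi-X_\psi^B|-Cu^2\delta^2|B|-C_1D}\le2\Big(2C\sum_j(eb)^{|j|}e^{-C_1(1+|j|)}\Big)^M,$$
where the sum is restricted by the moment constraint. The right side tends to zero for large $C_1$, so w.h.p. every summand is below $1$. ∎

**Proposition 8.** *Let $\psi_N\to\psi$ pointwise, with $|\Delta\psi_N(n)|\le\min\{C(1+n)^\zeta,\ell^{1/4}\}$. Take $\zeta=1/3$ in the full version and any $\zeta>0$ in the tied version. Then the maximum of $M^{-1}(X_{\psi_N}-\sum_\nu d_\nu)$ converges:*

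- *to $\mathcal G^K(\xi_\psi)$ over $K$-menu routings;*
- *to $\mathcal G(\xi_\psi)$ over all routings, in the full version;*
- *to $\mathcal G_0(\xi_\psi)$ over all shortest-path routings, in the tied version.*

*Routings whose normalized objective is within $1$ of the maximum have $D=O(M)$.*

*Proof.* We first check that Lemma 7 applies. In the tied version take $m>2\zeta$. By Lemma 6, the moment constraint holds with probability arbitrarily close to one when $A$ is large. Also $D=O(M)$.

In the full version take $m=1$ and $A=3a$. Lemma 7, with $B$ the set of all pairs, shows that shortest-path routings have $X_{\psi_N}\ge-CM$. A routing of total length $\Lambda>2M\ell$ has $X_{\psi_N}=o(\Lambda)$ and $\sum_\nu d_\nu\ge\Lambda/2-CM$, so it is far from optimal. For the other routings, Lemma 7 with large $u$ gives $X_{\psi_N}\le CM+D/2$. Since $D\le CM+\sum_\nu d_\nu$, nearly optimal routings have $D=O(M)$.

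*Unbounded costs.* Fix $K$, and put $\psi^h(n)=\psi(\min(n,h))$. The difference $\psi_N-\psi^h$ satisfies the hypotheses of Lemma 7 with $\delta$ arbitrarily small, if $h$ and then $N$ are large. Taking $u=1/\delta$ gives $|X_{\psi_N}-X_{\psi^h}|\le C\delta M$ on $K$-menu routings.

On the Gaussian side, the fields can be coupled to depend linearly on $\psi$. By (6),
$$|\mathcal G^K(\xi_\psi)-\mathcal G^K(\xi_{\psi^h})|\le\sqrt{2\,\xi_{\psi-\psi^h}(1)\ln K}.$$
Parseval's identity for Charlier polynomials gives $\xi_{\psi-\psi^h}(1)\le(\kappa_2/a)\operatorname{Var}[(\psi-\psi^h)(\Pi)]$, which tends to zero. Proposition 5 now proves the first limit.

*Unbounded menus.* Take an optimal routing, and let $B$ be the set of pairs whose path is outside their $K$-menu. For $J\le K$, at most $CM/J$ pairs have detour above $J$. By (4), the probability that a pair has more than $K$ paths of detour at most $J$ is at most $\mathbb P(j_0>J)+Cb^{2J}/K$. Choosing $J$ and then $K$ large gives $|B|\le\varepsilon M$ w.h.p.

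Move each pair in $B$ to the first path in its menu. No detour increases, and $X_{\psi_N}^B$ is unchanged. Apply Lemma 7 to both routings with $u=\varepsilon^{-1/2}$. The objective falls by at most $C\sqrt\varepsilon M$. Letting $\varepsilon\to0$ proves the other two limits. ∎

The bound $\ell^{1/4}$ can be imposed by clipping. Given $\psi_N$ with increments bounded by $C(1+n)^\zeta$, let $\hat\psi_N$ have the same value at $0$ and increments clipped to $[-\ell^{1/4},\ell^{1/4}]$. The two functions agree for $n\le c\ell^{1/(4\zeta)}$. Lemma 6 with large $m$ therefore gives
$$X_{\psi_N}-X_{\hat\psi_N}=o(M) \tag{9}$$
uniformly over routings with detours at most $K$.

### S6. Proofs of the Theorems

**Proof of Theorem 1.** Apply Proposition 8 and (9) to $\pm\phi$, noting that $\xi_{-\phi}=\xi_\phi$. Random tie-breaking is the case $K=1$, and $\mathcal G^1=0$ by (6). ∎

**Proof of Theorem 4.** Since $\xi(q)\le q\,\xi(1)$, the Sudakov–Fernique inequality compares $\Gamma$ with the field $\sqrt{\xi(1)}\sum_\nu z_{\nu,\sigma_\nu}$. By (6), letting $K\to\infty$ gives the lower bound $R(\xi(1))$. This is positive because $d_2=0$ with positive probability.

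For $m>\ln b$, the quantity $\mathbb E\ln\sum_xe^{-md_x}$ is finite. Indeed, if $j_x$ is the position of point $x$, then $d_x\ge j_x^+-j_1^+$, and both $j_1^+$ and $\sum_xe^{-mj_x^+}$ have finite mean. Bounding the maximum by a logarithmic sum shows that $R$ is finite.

Every value of (3) for the untruncated menu is an upper bound on the limit. Take $n=2$, $m_1\to0$ and $m_2=m$, and put $\eta=\xi'(1)-\xi'(q_1)$. Since $U_2$ is a $1$-Lipschitz function of the last Gaussian level,
$$\mathcal P=R(\xi'(1))+\frac m2\Big(\mathbb E\operatorname{Var}_2U_2-\int_{q_1}^1q\,\xi''(q)\,dq\Big)+O(m^2).$$
The integral is at least $\eta-C\eta^2$. By the Gaussian covariance identity,
$$\mathbb E\operatorname{Var}_2U_2=\eta\int_0^1\pi(r)\,dr.$$
Here $\pi(r)$ is the probability that two copies have the same maximizing entry, when they share the menu and the first level and their second levels have correlation $r$.

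Let $r\le1/2$. With probability at least $c\sqrt\eta$, we have $d_2=0$ and $|z_{1,1}-z_{1,2}|\le\sqrt\eta$, and these two fields exceed the final values of all other entries in both copies by at least $1$. On this event the copies disagree with probability bounded below. Hence $\mathbb E\operatorname{Var}_2U_2\le\eta-c\eta^{3/2}$. Choosing $\eta$ and then $m$ small gives $\mathcal P<R(\xi'(1))$. ∎

**Proof of Theorem 2.** By Theorem 1, $g_0(\eta)$ is the limit of $M^{-1}\max(X_{\psi_*}+\eta X_{\mathbf 1_0})$ over shortest-path routings. It is therefore convex. For $p\ge2$, using $(x\ln x)''=\int_0^\infty e^{-xy}dy$, we find
$$\mathbb E\Delta^p(\psi_*+\eta\mathbf 1_0)(\Pi)=(-1)^p(c_p+\eta e^{-a}),\qquad c_p=\int_0^\infty(1-e^{-y})^pe^{-a(1-e^{-y})}\frac{dy}{y^2}.$$
The numbers $c_p$ are positive and decreasing. Write $\xi_\eta$ for the corresponding function (2).

*Differentiability.* By (6), $\mathcal G_0(y^2\xi)=y\,\mathcal G_0(\xi)$ for $y>0$. Thus $\tilde g(\eta)=g_0(\eta)/\sqrt{\xi_\eta'(1)}$ is the value of $\mathcal G_0$ at $\xi_\eta/\xi_\eta'(1)$.

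Let $Q_\eta:[0,1]\to[0,1]$ be the inverse of $\xi_\eta'/\xi_\eta'(1)$. Parametrize (3) by $v_r=Q_\eta^{-1}(q_r)$, and set $m(v)=m_r$ on $(v_{r-1},v_r]$. Then
$$\mathcal P=\Big[\mathbb EU_0-\frac12\int_0^1m(v)\,dv\Big]+\frac12\int_0^1m(v)\big(1-Q_\eta(v)\big)\,dv.$$
The bracket does not depend on $\eta$. It is nonnegative, as one sees by keeping only the first menu entry.

Since $c_2>0$, we have $\xi_\eta''>0$ on $[0,1]$ for small $\eta$. Hence $Q_\eta(v)$ is jointly smooth, with positive derivative in $v$ and with $Q_\eta(1)=1$. It follows that
$$|Q_\eta+Q_{-\eta}-2Q_0|\le C\eta^2(1-Q_0).$$
Use a near-minimizer at $0$ as a trial point at $\pm\eta$, and let $K\to\infty$. This gives
$$\tilde g(\eta)+\tilde g(-\eta)\le(2+C\eta^2)\,\tilde g(0).$$
A corner of the convex function $g_0$ would make the left side exceed $2\tilde g(0)$ by order $|\eta|$. So $g_0'(0)$ exists.

*Positivity.* Adding an independent centered Gaussian field cannot decrease an expected maximum. Thus $\mathcal G_0$ increases with the coefficients of $\xi$. For $\eta>0$ we have $c_p+\eta e^{-a}\ge(1+\eta e^{-a}/c_2)\,c_p$. Homogeneity and Theorem 4 give
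$$g_0'(0)\ge e^{-a}g_0(0)/c_2>0.$$

*The idle fraction.* Every maximizer of $X_{\psi_*}$ satisfies $\eta X_{\mathbf 1_0}/M\le g_0(\eta)-g_0(0)+o(1)$, for both signs of $\eta$. Hence $X_{\mathbf 1_0}/M\to g_0'(0)$. Reversing signs gives the limit $-g_0'(0)$ for minimizers. Finally,
$$X_{\mathbf 1_0}/M=\sqrt\ell\,(f_{\rm idle}-e^{-a_N})/a_N. \qquad∎$$

**Proof of Theorem 3.** Put $\psi_N(n)=\sqrt\ell\,(n-n^\gamma)$. Then $\psi_N\to-\tau\psi_*$ pointwise, and for large $N$,
$$0\le-\Delta\psi_N(n)\le\tau\big(1+\ln(n+1)\big)(n+1)^{\gamma-1}\le C(1+n)^{1/3}.$$
The cost satisfies the exact identity
$$\mathcal H=ML_1+N\,\mathbb E[\Pi_N^\gamma-\Pi_N]-\Big(X_{\psi_N}-\sum_\nu d_\nu\Big).$$

Clipping increases $\psi_N$ and changes its Poisson mean by $o(1/\ell)$. Thus $X_{\psi_N}\le X_{\hat\psi_N}+o(M)$ for every routing. By (9), equality holds up to $o(M)$ on $K$-menu routings. Proposition 8 now gives the limit $g(\tau)$, with $K=1$ supplying $E_{\rm D}$.

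It also follows that every ground state maximizes the clipped objective to within $o(M)$, and so has $D=O(M)$. Lemma 7 applied to $\mathbf 1_0$ gives the estimate for $f_{\rm idle}$.

Apply Proposition 8 to $y\hat\psi_N$ for fixed $y>0$; the constant factor in the clipping level does not affect its proof. The normalized maximum tends to $g(y\tau)$, so $g$ is convex. Ground states satisfy
$$yX_{\hat\psi_N}-\sum_\nu d_\nu\le Mg(y\tau)+o(M),$$
with equality at $y=1$. If $g'(\tau)$ exists, this forces $X_{\hat\psi_N}/M\to\tau g'(\tau)$. Therefore $L-L_1=M^{-1}\sum_\nu d_\nu\to\tau g'(\tau)-g(\tau)$.

For the last claim, take $n=1$ and $m_1=m>\ln b$ in (3). This gives
$$g(\tau)\le m^{-1}\,\mathbb E\ln\sum_xe^{-md_x}+\tfrac12m\tau^2\xi_*(1).$$
Conversely, the full menu almost surely has $b^{d+O(1)}$ entries of detour $d$ for large $d$. Their largest Gaussian is $(1+o(1))\sqrt{2d\ln b}$. Choose $d=\lfloor\frac12\tau^2\xi_*(1)\ln b\rfloor$ in the lower bound of Theorem 4 and apply Fatou's lemma. Letting $m\downarrow\ln b$ in the upper bound, we obtain $g(\tau)\sim\frac12\xi_*(1)\tau^2\ln b$. Convexity then gives $\tau g'(\tau)\sim2g(\tau)$. ∎
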